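# WHAT ENUMERABLE OUTPUT MACHINES CAN COMPRESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An enumerable output machine (EOM) may revise its output forever, provided the output never decreases lexicographically. Such machines induce Schmidhuber's universal cumulatively enumerable prior, and they compress some strings that halting programs cannot. We ask which ones. We show that an EOM saves a linear number of bits on a string or on its bitwise complement exactly when the string receives exponentially more than its Solomonoff probability from some semimeasure that is a difference of two bounded enumerable functions. This condition mentions no order. Thus two opposite orders detect everything that is detectable with other alphabetic orders, with several output tapes, or with any machine that never returns to an abandoned prefix.

An infinite sequence or its complement is EOM-compressible at a linear rate if and only if its bits can be guessed better than chance with $O(c^n)$ mind changes per history of length $n$, for some $c<2$. This includes every sequence whose $n$-bit prefixes can be approximated with $O(c^n)$ revisions, for some $c<4$. The even-numbered bits of Chaitin's $\Omega$ show that the constants 2 and 4 are optimal. The proofs rest on two online relatives of the Erdős–Szekeres theorem.

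## 1 Introduction to Enumerable Patterns

A sequence can be random for every halting program and still have a short description. The standard example is the halting probability $\Omega$ [2]. Halting programs need about $n$ bits to print its first $n$ bits. A machine that may keep raising its output needs only $O(\log n)$. Schmidhuber [15, 16] built a complexity $K^E$ and a prior $\mu^E$ on such *enumerable output machines*. He observed that in a universe sampled from $\mu^E$, apparent noise might be a pattern of this kind.

Which patterns are of this kind? The answer seems to depend on accidents of notation.

**Example 1.1 (Relatives of $\Omega$).** Exchange 0 and 1 in $\Omega$. Its approximations now decrease, and EOMs save almost nothing. Next, delete every third bit of $\Omega$ instead. An EOM can describe $n$ of the remaining bits with about $n/2$ bits: it is told the deleted bits, and ignores all approximations that contradict them. If we delete every second bit, this method saves nothing. Does some other method?

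The first accident is easy to remove. We spend one bit to say whether the string or its complement is being described. One might expect to need infinitely many more repairs, since there are infinitely many ways to reorder the strings. We will see that, for detecting patterns of linear size, this one is enough.

### 1.1 Outline of Main Results

Section 2 introduces *bounded difference measures* (BDMs), the semimeasures that are differences of two bounded enumerable functions.

Section 3 contains the combinatorial work. It shows how to follow an unpredictably changing distribution with mass that moves only right and mass that moves only left (Theorems 3.1 and 3.2). Section 4 turns BDMs into predictors with few mind changes, and such predictors into short EOM programs.

Section 5 proves the main result. EOMs beat halting programs by a linear amount, on a string or its complement, exactly when some BDM beats Solomonoff's prior exponentially (Theorem 5.1). The two advantages need not be proportional (Theorem 5.2).

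Section 6 characterizes the infinite sequences that remain noise for EOMs (Theorem 6.1) and establishes the thresholds $2^n$ and $4^n$ (Theorem 6.2). In particular, the answer to the question in Example 1.1 is no. The section ends with a discussion of earlier work.

## 2 Preliminaries

### 2.1 Notation

Let $B=\{0,1\}$. We write $l(x)$ for the length of $x$, $x_n$ for its $n$-bit prefix, $\bar x$ for its bitwise complement, and $\lambda$ for the empty string. The set $B^n$ is ordered lexicographically from left to right. The extensions of $u$ in $B^n$ form a *cylinder* of *depth* $l(u)$. The symbol $\log$ denotes the binary logarithm.

A real-valued function is *enumerable* if it is the limit of a uniformly computable nondecreasing sequence of rational-valued functions. A *semimeasure* is a function $\rho:B^*\to[0,1]$ with $\rho(y)\ge\rho(y0)+\rho(y1)$.

Let $K$ be prefix complexity and $\mu^M$ Solomonoff's prior. We use three standard facts [2, 11]:

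- $-\log\mu^M(x)=K(x)+O(\log l(x))$.
- $K(\Omega_n)\ge n-O(1)$.
- From $\Omega_n$ one can compute the list of all halting programs shorter than $n$ bits.

All vectors handled by algorithms are rational. A program that *lists* finitely many objects need not halt afterwards. An *online* algorithm answers each input before seeing the next.

### 2.2 EOMs and Their Mirror Images

Fix a universal EOM [15]. Then $K^E(x)$ is the length of the shortest self-delimiting program whose output converges to $x$. The prior $\mu^E(x)$ is the probability that the limit output starts with $x$ when the input bits are fair coin tosses. Clearly $\mu^E(x)\ge2^{-K^E(x)}$ and $K^E(x)\le K(x)+O(1)$.

**Definition 2.1 (Savings).** For a string $x$ and a semimeasure $\rho$, let
$$K^\pm(x)=\min\{K^E(x),K^E(\bar x)\},\qquad \Delta(x)=K(x)-K^\pm(x),\qquad \Delta_\rho(x)=K(x)+\log\rho(x).$$

Up to $O(\log l(x))$, the quantity $\Delta_\rho(x)$ is the log-likelihood ratio of $\rho$ against $\mu^M$. We write $K^\pm(x\mid p)$ when the EOM receives $p$ for free. Thus $K^\pm(x)\le K(p)+K^\pm(x\mid p)+O(1)$.

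If an EOM knows the length $n$ of its limit, we may assume that all its outputs lie in $B^n$. Indeed, truncating or padding with zeros preserves the weak order. For $x\in B^n$ this gives an inequality due to Ferbus-Zanda and Grigorieff [5]:
$$K(x)\le K^E(x)+K^E(\bar x)+O(\log n).\tag{1}$$
To see it, run both programs until their outputs are complementary. The first output is at most $x$ and the complement of the second is at least $x$, so both then equal $x$.

In particular $K^E(\bar\Omega_n)\ge n-O(\log n)$. This is why our results need both orientations.

### 2.3 Bounded Difference Measures

**Definition 2.2 (BDMs).** A semimeasure $\rho$ is a BDM if $\rho=\rho^+-\rho^-$ for enumerable functions $\rho^+,\rho^-:B^*\to[0,C]$ and some constant $C$.

We say that $\rho$ has an *approximation of variation $V$* if there are uniformly computable rationals $\rho_t(y)\ge0$ converging to $\rho(y)$ with
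$$\sum_t|\rho_{t+1}(y)-\rho_t(y)|\le V\quad\text{for all }y.$$
A BDM has one with $V=2C$: subtract the two enumerations, both started at 0, and replace negative values by 0.

**Definition 2.3 (Decisive Machines).** A machine that prints successive outputs is *decisive* if, for every input and every string $y$, the times at which its output starts with $y$ form an interval.

The word is borrowed from learning theory [12]. EOMs are decisive, since the extensions of $y$ form a lexicographic interval. They remain so if each node of the binary tree has its own rule for which child comes first. A machine that interleaves several zero-padded EOM tapes is also decisive, because an intersection of time intervals is an interval.

**Lemma 2.1.** *Let $T$ be decisive. Let $\mu_T(y)$ be the probability that, on random input, its output starts with $y$ from some time on. Then $\mu_T$ is a BDM.*

**Proof.** It is clearly a semimeasure. It equals the probability that the output ever starts with $y$, minus the probability that it does so and later ceases to. Both events are witnessed by finite computations, so both probabilities are enumerable. $\Box$

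### 2.4 Drifting Mass

A *cut* divides a finite ordered set into a nonempty left part and a nonempty right part. A sequence of nonnegative vectors with constant total mass *drifts right* if the mass to the right of each cut never decreases. *Drifting left* is defined symmetrically.

The next lemma is the interval coding of [15, Theorem 5.3].

**Lemma 2.2.** *Let $p$ list finitely many pairs $(\alpha_t,\beta_t)$ of probability distributions on $B^n$, with $\alpha_t$ drifting right and $\beta_t$ drifting left. If the last pair satisfies $\alpha(x)\beta(x)\ge4^{-j}$ for an integer $j\ge0$, then $K^\pm(x\mid p)\le j+O(\log(j+2))$.*

**Proof.** Suppose $\alpha(x)\ge2^{-j}$. Divide $[0,1)$ into half-open intervals of lengths $\alpha_t(y)$, in lexicographic order. The final interval of $x$ contains a multiple $q$ of $2^{-j}$. Given $q$, keep printing the string whose current interval contains $q$. Interval endpoints never increase, so the output never decreases, and it ends at $x$.

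Otherwise $\beta(x)\ge2^{-j}$, and the same argument applies after complementing all strings. $\Box$

## 3 Tracking with One-Way Mass

Suppose $x$ is the last of $2^d$ successive guesses. If the guesses were known in advance, repeated use of the Erdős–Szekeres theorem [4] would split them into $O(2^{d/2})$ monotone subsequences. Naming the one that ends in $x$ would take about $d/2$ bits. But the guesses arrive one at a time, and we never know whether another will come. We therefore need online substitutes.

Both of ours control the product $\alpha\beta$ in Lemma 2.2. This lets a surplus of one kind of mass make up for a shortage of the other.

### 3.1 Arbitrary Revisions: Algorithm RECYCLE

A *request* is a nonnegative vector $w$ on $B^n$ of total mass at most 1. A pair of mass vectors *serves* it if $\alpha(y)\beta(y)\ge w(y)^2$ for all $y$.

**Lemma 3.1.** *Let $D\ge1$ be an integer and $Q=1024D$. For $k,n\ge0$ put*
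$$C(k,n)=2\,(7Q/8)^k\,2^{\lfloor n/D\rfloor}.$$
*There is an online algorithm that starts with right-moving mass $C(k,n)$ at $0^n$ and left-moving mass $C(k,n)$ at $1^n$, and serves every request whose predecessors have total mass less than $Q^k$.*

**Proof.** We use induction on $k$. For $k=0$ the requests to be served have total mass less than 2. On request $w$, deliver $w(y)$ unused mass of each kind to every $y$.

Let $k\ge1$. Call $C(k-1,n)$ a *unit*, and call mass *fresh* if it has not been used yet.

> **Algorithm RECYCLE.** Maintain a partition of $B^n$ into cylinders, initially the trivial one. When a request arrives, every cylinder of the partition without an active *job* opens one. A job is a copy of the algorithm for $k-1$ on its cylinder, and serves the restrictions of the requests to that cylinder.
>
> After serving a request, close each job whose requests have reached total mass $Q^{k-1}$. Once a cylinder has had 32 jobs closed, split it into its two halves. As an exception, a job on a single point is never closed; its initial mass serves all requests.
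>
> Fund each new job by the first applicable rule.
>
> **(a)** If its depth is at least $D$, give it half a fresh unit of each kind.
>
> **(b)** Suppose two closed jobs of type (c), not yet recycled, lie entirely to its left. Recycle them: give the new job their two units of right-moving mass, together with half a fresh unit of left-moving mass. Run it with its two mass vectors multiplied by $2$ and $1/2$. Proceed symmetrically if two such jobs lie entirely to its right.
>
> **(c)** Otherwise give it one fresh unit of each kind.

A job needs at most one unit of each kind, and at most half a unit at depth $D$ or more. Any surplus stays idle. The scaling in (b) preserves products. All mass reaches the appropriate end of the new job's cylinder by moving in its permitted direction. It remains to bound the consumption of fresh mass.

Consider the run up to the moment at which an admissible request is served. Fewer than $Q$ jobs have been closed, so fewer than $Q/32=32D$ splits have occurred. Hence at most $32D$ jobs are active at any time, and the total number $G$ of jobs is at most $1056D$.

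Let $F$ of these jobs have type (c). Consider the moment when the last of them opens, on a cylinder $I$ of depth less than $D$. The type (c) jobs fall into four classes:

- At most $2(G-F)$ have been recycled.
- At most $32D$ are active.
- At most 2 are closed, unrecycled and disjoint from $I$, since rule (b) did not apply.
- At most $32D$ are closed and meet $I$. Indeed, the partition only gets finer, so their cylinders are among the at most $D$ cylinders containing $I$.

Thus $3F\le2G+66D$. The number of fresh units used of either kind is at most
$$F+\frac{G-F}{2}\le\frac{5G+66D}{6}\le891D<\frac{7Q}{8}.\qquad\Box$$

**Theorem 3.1.** *There is a constant $c_0>0$ with the following property. Let $1\le d\le2n$ and $0\le m\le n$. Suppose $p$ lists at most $2^d$ probability distributions on $B^n$, and the last one gives $x$ probability at least $2^{-m}$. Then*
$$K^\pm(x\mid p)\le m+d-\frac{c_0\,d}{\log(2+n/d)}+O(\log n).$$

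**Proof.** Take the least positive integer $D$ with $D\ge12(n/d)\log(1024D)$. Then $\log Q=O(\log(2+n/d))$. With $k=\lceil d/\log Q\rceil$, RECYCLE serves all the listed distributions. Since $\log(8/7)>1/6$,
$$\log C(k,n)\le1+d+\log Q-\frac{d}{6\log Q}+\frac nD\le d-\frac{d}{12\log Q}+O(\log n).$$
Divide both mass vectors by $C(k,n)$ and apply Lemma 2.2. $\Box$

### 3.2 Local Revisions: Algorithm TILT

Theorem 3.1 is useless when there are far more revisions than strings. We now show that almost quadratically many revisions can be handled, provided each of them is local.

Fix powers of two $b\ge H\ge64$, and put $\eta=b^{-2}$. Call a probability distribution on an ordered set *flat* if its mass to the right of each cut is within $\eta/4$ of that of the uniform distribution.

Let $X$ consist of $b^k$ consecutive *blocks* of equal size. A *target* is a distribution on $X$ that gives each block mass $b^{-k}$ and is flat conditional on each block. A *change* replaces the target by one that differs from it within a single block.

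**Lemma 3.2.** *For all integers $k,j\ge0$ there is an online algorithm with the following property. Given an initial target and fewer than*
$$W(k,j)=(b/H)^{2k}\,b^{-j}$$
*changes, it maintains flat probability distributions $\alpha_t$ drifting right and $\beta_t$ drifting left. For the current target $w_t$ and all $y\in X$, they satisfy*
$$\alpha_t(y)\beta_t(y)\ge(1-7\eta/H)^k\,\min\{w_t(y)^2,\ (1+\eta)^j|X|^{-2}\}.\tag{2}$$

**Proof.** We use induction on $k$, for all $j$ at once. If $j=0$, use the uniform distribution twice. If $k=0$, no change is allowed, and we use the initial target twice. Now let $k,j\ge1$.

> **Algorithm TILT.** Divide $X$ into $b$ consecutive *parts* of $b^{k-1}$ blocks each. Part $i$ has a flag $u_i\in\{0,1\}$ and a restart counter $e_i$, both initially 0. It runs the algorithm for $(k-1,\,j-u_i)$ on its conditional target, producing distributions $\alpha^i,\beta^i$.
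>
> When a change brings the number of changes in its current run to $W(k-1,\,j-u_i)$ or more, discard that run and increment $e_i$. If $e_i$ has reached $b/H$, set $u_i=1$. Then start a new run from the current conditional target.
>
> Put $e_0=e_{b+1}=0$ and $\nu=(1-3\eta/H)/b$. For $0\le i\le b$ define
> $$R_i=\nu\Big[b-i+\eta\sum_{h>i}u_h+\eta(e_i+e_{i+1})\Big],\qquad L_i=\nu\Big[i+\eta\sum_{h\le i}u_h+\eta(e_i+e_{i+1})\Big].$$
> Let $\alpha$ be $(R_{i-1}-R_i)\alpha^i$ on part $i$, with extra mass $1-R_0$ on the first point of $X$ and $R_b$ on the last. Let $\beta$ be $(L_i-L_{i-1})\beta^i$ on part $i$, with extra mass $L_0$ on the first point and $1-L_b$ on the last.

*Counters.* Write $W'=W(k-1,j)$. There are fewer than $(b/H)^2W'$ changes in all. Raising a flag takes at least $(b/H)W'$ changes in its part. Each later restart of that part takes at least $bW'$ more. Consequently
$$\sum_iu_i\le b/H,\qquad e_i\le2b/H.\tag{3}$$
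It follows that $R_0,L_b\le\nu b(1+3\eta/H)\le1$, so the extra masses are nonnegative.

*Products.* Put $\tau_i=\eta(e_{i-1}-e_{i+1})$. Then
$$R_{i-1}-R_i=\nu(1+\eta u_i+\tau_i),\qquad L_i-L_{i-1}=\nu(1+\eta u_i-\tau_i).$$
By (3), $\tau_i^2\le4\eta^2b^2/H^2\le\eta/H$. Both differences therefore lie in $(0,2\nu]$, and $\alpha,\beta$ are probability distributions.

Restarts in neighbouring parts tilt the two differences in opposite directions, so their product suffers only a second-order loss:
$$\nu^2\big[(1+\eta u_i)^2-\tau_i^2\big]\ge b^{-2}(1-7\eta/H)(1+\eta)^{u_i}.$$
On part $i$ the induction hypothesis gives
$$\alpha^i(y)\beta^i(y)\ge b^2(1-7\eta/H)^{k-1}\min\{w_t(y)^2,\ (1+\eta)^{j-u_i}|X|^{-2}\}.$$
Multiplying the last two inequalities yields (2).

*Flatness.* By symmetry we consider only $\alpha$ from now on. Take a cut inside part $i$ or at its right end. Let $s$ be the $\alpha^i$-mass to its right. The $\alpha$-mass to its right is
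$$sR_{i-1}+(1-s)R_i.\tag{4}$$
By (3), each $R_h$ is within $5\eta/H$ of $(b-h)/b$. Since $\alpha^i$ is flat, (4) differs from its uniform counterpart by at most $5\eta/H+\eta/(4b)\le\eta/4$.

*Drift.* Expression (4) is nondecreasing in $s$, $R_{i-1}$ and $R_i$. The numbers $R_h$ never decrease, and $s$ can decrease only when part $i$ restarts.

At such a restart the old and new $\alpha^i$ are both flat, so $s$ drops by at most $\eta/2$. This lowers (4) by at most $(\eta/2)(2\nu)=\eta\nu$. The increment of $e_i$ raises both $R_{i-1}$ and $R_i$ by $\eta\nu$, which makes up for the loss. $\Box$

**Theorem 3.2.** *For every $\zeta\in(0,1)$ there is $\delta>0$ such that the following holds for all large $n$ and all $m$ with $\zeta n\le m\le n$. Suppose $p$ lists at most $2^{(2-\zeta)m}$ probability distributions on $B^n$, and:*

- *each of them makes the first $m$ bits uniform;*
- *consecutive ones differ only within one cylinder of depth $m$;*
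- *the last one gives $x$ probability at least $2^{-(1-\zeta)n}$.*

*Then $K^\pm(x\mid p)\le(1-\delta)n$.*

**Proof.** Choose powers of two $H\ge128/\zeta$ and $b\ge H^{8/\zeta}$. Let $k$ be maximal with $b^k\le2^m\eta/4$, and divide $B^n$ into $b^k$ blocks. Each block contains at least $4/\eta$ cylinders of depth $m$, all of equal probability. Hence the listed distributions are targets.

Put $j=\lfloor\zeta k/4\rfloor$. Since $b^k$ is within a constant factor of $2^m$, for large $n$ we have
$$W(k,j)\ge b^{(2-\zeta/2)k}>2^{(2-\zeta)m}.$$
So TILT handles the whole list. As $(1+\eta)^j\le2^{\zeta n}$, the minimum in (2), taken at $x$ and at the final time, is its second term. Therefore
$$\ln\big(4^n\alpha(x)\beta(x)\big)\ge\frac{\eta j}{2}-\frac{8\eta k}{H}\ge\frac{\eta\zeta k}{16}-1.$$
Here $k\ge\zeta n/\log b-O(1)$. The parameters cost $O(\log n)$ bits, and Lemma 2.2 completes the proof. $\Box$

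## 4 Predictors That Change Their Minds

We use trial-and-error procedures in the sense of Gold and Putnam [9, 14].

**Definition 4.1 (Predictors).** A *predictor* is a total computable function $f(y,t)\in B$ that is eventually constant in $t$ for each string $y$. Its limit is its guess for the bit following $y$. A *mind change on $y$* is a time $t$ with $f(y,t+1)\ne f(y,t)$. Its *score* on $z$ is the number of bits of $z$ that it guesses correctly from the preceding bits, minus the number it guesses wrongly.

### 4.1 From Measures to Predictors

**Lemma 4.1.** *Let $\epsilon\in(0,1)$ be rational and $c=2/(1+\epsilon/4)$. From an approximation of variation $V$ to a semimeasure $\rho$, one can compute $\lceil10/\epsilon\rceil$ predictors such that:*

1. *Each makes at most $40V\epsilon^{-1}c^{l(y)}$ mind changes on each $y$.*
2. *If $z\in B^n$, $n\ge25/\epsilon$ and $\rho(z)\ge2^{-(1-\epsilon)n}$, then one of them scores at least $\epsilon n/5$ on $z$.*

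**Proof.** Put
$$r(y)=\rho(y)+c^{-l(y)},\qquad q(y)=\frac{r(y1)-r(y0)}{r(y1)+r(y0)}.$$
Then $r(y0)+r(y1)\le(2/c)\,r(y)$ and $r(\lambda)\le2$. For $z$ as in part 2, let $\sigma_i$ be $1$ or $-1$ according as its $i$-th bit is 1 or 0. We have $1+\sigma_iq(z_{i-1})\ge c\,r(z_i)/r(z_{i-1})$. Using $v\ge\ln(1+v)$, we obtain
$$\sum_{i=1}^n\sigma_iq(z_{i-1})\ge\ln\frac{c^n\rho(z)}2\ge\Big(\ln2-\frac14\Big)\epsilon n-1\ge0.4\,\epsilon n.\tag{5}$$

Define $q_t$ from $\rho_t$ in the same way. For $u,v\ge c^{-l(y)-1}$, the partial derivatives of $(u-v)/(u+v)$ have absolute value at most $2c^{l(y)}$. So the total variation of $q_t(y)$ is at most $4Vc^{l(y)}$.

Keep a stored value, initially $q_0(y)$, and reset it to $q_t(y)$ whenever the two differ by more than $\epsilon/10$. There are at most $40V\epsilon^{-1}c^{l(y)}$ resets. The final stored value $\hat q(y)$ is within $\epsilon/10$ of $q(y)$.

Let $J=\lceil10/\epsilon\rceil$. For $1\le j\le J$, predictor $j$ guesses 1 exactly when the stored value is at least $-1+(2j-1)/J$. Written as signs, the $J$ final guesses have an average within $1/J$ of $\hat q(y)$. By (5), the average of the $J$ scores is at least $\epsilon n/5$. $\Box$

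### 4.2 From Predictors to EOMs

**Lemma 4.2.** *For all $\epsilon>0$ and $1\le c<2$ there is $\delta>0$ such that the following holds for large $n$. Suppose $f$ makes at most $n^2c^{l(y)}$ mind changes on each $y$ with $l(y)<n$, and scores at least $\epsilon n$ on $z\in B^n$. Then $K^\pm(z\mid f)\le(1-\delta)n$, where $f$ is given by a program.*

**Proof.** Decreasing $\epsilon$ and increasing $c$, we may assume that $\epsilon<1$ is rational and $c=2^{1-4\xi}$ with rational $0<\xi\le1/8$.

Let $h=\lfloor\xi\epsilon n/4\rfloor$. Discard the first $\lceil\epsilon n/4\rceil$ positions of $z$. Divide the rest into windows of length $h$, and discard the remainder. For large $n$ at most $\epsilon n/2$ positions are discarded. So some window, consisting of positions $m+1,\dots,m+h$, contributes at least $\epsilon h/2$ to the score. Note that $m\ge\epsilon n/4$ and $h\le\xi m$.

Define a distribution on $B^n$ bit by bit. Outside the window, bits are fair. Inside it, each bit agrees with the current guess of $f$ with probability $(1+\epsilon/4)/2$. List a new distribution after each mind change on a string $y$ with $m\le l(y)<m+h$, treating these one at a time.

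Each such mind change affects only one cylinder of depth $m$. Their number is at most
$$n^2(2c)^{m+h}\le n^2\,2^{(2-4\xi)(1+\xi)m}\le n^2\,2^{(2-2\xi)m}.$$
Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, the last distribution $w$ satisfies
$$\ln(2^nw(z))\ge\frac\epsilon4\cdot\frac{\epsilon h}2-\frac{\epsilon^2h}{16}=\frac{\epsilon^2h}{16}.$$
For large $n$, Theorem 3.2 therefore applies with $\zeta=\xi\epsilon^3/64$. Given $f$, the list is specified by $O(\log n)$ bits. $\Box$

## 5 Probability vs EOM Savings

### 5.1 The Characterization

**Theorem 5.1.**

*(a) There is a BDM $\rho_0$ with $\Delta_{\rho_0}(x)\ge\Delta(x)-1$ for all $x$.*

*(b) For every $\epsilon>0$ there is $\delta>0$ such that for every BDM $\rho$, all sufficiently large $n$, and all $x\in B^n$,*
$$\Delta_\rho(x)\ge\epsilon n\quad\Longrightarrow\quad\Delta(x)\ge\delta n.$$

**Proof.** For (a), take $\rho_0(x)=(\mu^E(x)+\mu^E(\bar x))/2$ and use Lemma 2.1.

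For (b), we may assume that $\epsilon<1$ is rational. Put $k=K(x)$, so that $k\le2n$ for large $n$. We first place $x$ in a finite set by a standard device of algorithmic statistics [8].

Enumerate $Y=\{y\in B^n:K(y)\le k\}$, a set of at most $2^k$ strings. Write $|Y|$ as a sum of distinct powers of two in decreasing order, and divide the enumeration into consecutive pieces of those sizes. Let $A$ be the piece containing $x$. Put $|A|=2^m$ and $d=k-m$, and note that $m\le n$.

Now divide the same enumeration into consecutive groups of size $2^m$. There are at most $2^d$ complete groups, and $A$ is the last of them. In particular $K(A)\le d+O(\log n)$.

*Case 1: $d>\epsilon n/2$.* A program of length $O(\log n)$ lists the uniform distributions on the complete groups as they appear. Theorem 3.1 gives
$$K^\pm(x)\le k-\frac{c_0\,\epsilon n}{2\log(2+2/\epsilon)}+O(\log n).$$

*Case 2: $d\le\epsilon n/2$.* Let $\phi:B^m\to A$ be the increasing bijection, and let $\phi(z)=x$. We transport $\rho$ along $\phi$.

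For $l(y)\le m$, let $I_y$ be the smallest interval of $B^n$ containing the images of all extensions of $y$. It is the disjoint union of its maximal cylinders, of which there are at most $2n$. Let $\rho'(y)$ be the sum of $\rho$ over the prefixes defining these cylinders. Put $\rho'(y)=0$ for $l(y)>m$.

For $l(y)<m$, the intervals $I_{y0}$ and $I_{y1}$ are disjoint, and each of their maximal cylinders lies in a maximal cylinder of $I_y$. Hence $\rho'$ is a semimeasure. From $A$ we can compute an approximation of variation $O(n)$ to it. Moreover,
$$\rho'(z)=\rho(x)\ge2^{\epsilon n-k}\ge2^{\epsilon n/2-m}.$$
This implies both $m\ge\epsilon n/2$ and $\rho'(z)\ge2^{-(1-\epsilon/2)m}$.

Lemma 4.1 now supplies a predictor $f$ that scores at least $\epsilon m/10$ on $z$. For large $n$ it makes at most $m^2c^{l(y)}$ mind changes on each $y$, where $c<2$ depends only on $\epsilon$. By Lemma 4.2,
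$$K^\pm(z\mid f)\le(1-\delta_0)m,$$
with $\delta_0>0$ depending only on $\epsilon$.

Both $f$ and $\phi$ are computable from $A$ and $O(1)$ further bits. The maps $\phi$ and $y\mapsto\overline{\phi(\bar y)}$ are increasing. They therefore turn EOM computations of $z$ and $\bar z$ into EOM computations of $x$ and $\bar x$. Thus
$$K^\pm(x)\le d+(1-\delta_0)m+O(\log n)\le k-\delta_0\epsilon n/2+O(\log n).\qquad\Box$$

Schmidhuber [15, Section 5.3] proposed studying always converging machines that are more expressive than EOMs. Lemma 2.1 and Theorem 5.1 limit what one broad class of them can add. Write $K_T(x)$ for the length of the shortest self-delimiting program whose output on $T$ converges to $x$.

**Corollary 5.1.** *Let $\epsilon,\delta$ be as in Theorem 5.1, and let $T$ be decisive. For large $n$, every $x\in B^n$ with $K_T(x)\le K(x)-\epsilon n$ satisfies $K^\pm(x)\le K(x)-\delta n$.*

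### 5.2 Proportional Savings?

Could $\delta$ be a fixed fraction of $\epsilon$, as the Erdős–Szekeres theorem might suggest? It cannot.

**Theorem 5.2.** *There is a decisive machine $T$ such that, for all integers $a\ge6$ and $k\ge3$, some $x$ of length $n=2^{a+1}k$ satisfies*
$$K_T(x)=O(\log n),\qquad K(x)\le ak+O(\log n),\qquad K^\pm(x)\ge(a-5)k.$$

**Proof.** Put $t=2^a$, $s=(a-5)k$ and $\theta=2^s/t^k$. The machine reads $a$ and $k$. In the background it runs one ongoing simulation of all EOM programs shorter than $s$ bits. It then calls TRAP$(k,\lambda)$.

> **Algorithm TRAP$(h,u)$.**
>
> If $h=0$, output $u$ padded with zeros to length $n$. Wait until some simulated program displays this string or its complement. Label the output R in the first case and L in the second. Then return.
>
> If $h>0$, perform $t$ rounds. In each round call TRAP$(h-1,u01)$. Then either *go left* by replacing $u$ with $u00$, or *go right* by replacing it with $u10$. The rule for choosing is given below.

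Each level of recursion adds at most $2t$ bits, so all prefixes fit into length $n$. No abandoned prefix returns, so $T$ is decisive.

We attach two numbers to the outputs of each completed call. Let $g^-$ be the largest weight of a decreasing subsequence, where R weighs 1 and L weighs $\theta$. Let $g^+$ be the largest weight of an increasing subsequence, where L weighs 1 and R weighs $\theta$. We will ensure that
$$g^-g^+\ge\theta\,(t^2/18)^h.\tag{6}$$
For $h=0$ this holds with equality.

For $h>0$, keep two sums $r^-,r^+$. After the first round, set them to the values $g^-,g^+$ of the first subcall, and go left. After each later subcall, use its values as follows. If $g^-r^+\ge g^+r^-$, add $g^-$ to $r^-$ and go left. Otherwise add $g^+$ to $r^+$ and go right.

Suppose each subcall has $g^-g^+\ge P$. The product $r^-r^+$ starts at $P$ or more, and each further round increases it by at least $\sqrt{Pr^-r^+}$. By induction it is at least $P(i+2)^2/9$ after $i$ rounds.

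The decreasing subsequences from the rounds after which we went left can be concatenated. So the whole call has $g^-\ge r^-$. Likewise it has $g^+\ge r^+/2$: use either the first round alone, or all rounds after which we went right. This proves (6).

Suppose the top call finishes, having produced $t^k$ outputs. No EOM program can display two members of a decreasing subsequence in that order. So such a subsequence has fewer than $2^s$ labels R, and
$$g^-\le2^s+\theta t^k=2^{s+1}.$$
Similarly $g^+\le2^{s+1}$. Now (6) gives $4\ge(32/18)^k$, which is false for $k\ge3$.

Hence $T$ waits forever at some output $x$. No EOM program shorter than $s$ bits converges to $x$ or to $\bar x$. Finally, $x$ is computable from $a$, $k$ and its position among at most $2^{ak}$ outputs. $\Box$

For $\rho=\mu_T$, these strings have $\Delta_\rho(x)\ge(a-5)k-O(\log n)$ but $\Delta(x)\le5k+O(\log n)$. Fixing $a$ and letting $k$ grow shows that, as $\epsilon\to0$, any valid $\delta$ in Theorem 5.1 is $O(\epsilon/\log(1/\epsilon))$.

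The same strings, with $d=ak$ and $m=0$, show that the logarithmic denominator in Theorem 3.1 has the right order.

## 6 Consequences for Apparent Noise

### 6.1 Which Sequences Remain Noise?

Call an infinite sequence $x$ *E-noise* if $K^\pm(x_n)/n\to1$. This means that EOMs compress neither $x$ nor $\bar x$ at a linear rate, even along a subsequence of lengths.

**Theorem 6.1.** *For an infinite sequence $x$ the following are equivalent.*

1. *$x$ is not E-noise.*
2. *For some BDM $\rho$ and some $\epsilon>0$, we have $\rho(x_n)\ge2^{-(1-\epsilon)n}$ for infinitely many $n$.*
3. *For some $c<2$ and $\epsilon>0$, a predictor with $O(c^{l(y)})$ mind changes on each $y$ scores at least $\epsilon n$ on $x_n$ for infinitely many $n$.*

**Proof.** Theorem 5.1(a) shows that 1 implies 2. Lemma 4.1 shows that 2 implies 3, since one of its finitely many predictors must succeed infinitely often. Lemma 4.2 shows that 3 implies 1. $\Box$

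So an observer who tests apparent noise for patterns of linear size, using EOMs in both orientations, has exactly the power of a trial-and-error guesser whose mind changes grow exponentially with some base below 2.

### 6.2 How Many Revisions Does Noise Require?

Say that $x$ *has $g(n)$ revisions* if it is the pointwise limit of a computable sequence of approximations whose $n$-bit prefix changes at most $g(n)$ times, for every $n$.

**Theorem 6.2.**

*(a) If $x$ has $O(c^n)$ revisions for some $c<4$, then $\limsup_nK^\pm(x_n)/n<1$.*

*(b) The sequence of even-numbered bits of $\Omega$ is E-noise. It has $4^n$ revisions, and some predictor with $O(2^{l(y)})$ mind changes on each $y$ guesses all its bits correctly.*

**Proof.** (a) Choose a rational $\zeta\in(0,1/4)$ with $c\le2^{2-4\zeta}$, and put $m=\lfloor(1-\zeta)n\rfloor$. Given the current approximation $y$ to $x_n$, start from the uniform distribution on $B^n$. Move onto $y$ all the mass of the depth-$m$ cylinder containing $y$.

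A revision of $y$ takes two local changes: restore the old cylinder, then modify the new one. For large $n$ this lists $O(c^n)\le2^{(2-\zeta)m}$ distributions. The last one gives $x_n$ probability $2^{-m}$. Apply Theorem 3.2.

(b) Let $x$ be this sequence. The $2n$-bit prefix of an increasing approximation to $\Omega$ changes at most $4^n$ times, which gives the revision bound.

On input $y\in B^n$, let the predictor find the most recent approximation to $\Omega$ whose first $n$ even-numbered bits spell $y$. It guesses bit $2n+2$ of that approximation, or 0 if there is none yet. Only $2^{n+2}$ prefixes of length $2n+2$ match $y$, and none returns once abandoned. So there are at most $2^{n+2}$ mind changes. On prefixes of $x$ the final guess is correct.

Suppose $x$ is not E-noise, and take a predictor $f$ and $c<2$ from Theorem 6.1. There are $O((2c)^n)$ mind changes on all of $B^n$. Their exact number, together with $n$, determines a time $t_n$ by which all of them have occurred. Hence, for large $n$,
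$$K(t_n)\le n\log(2c)+O(\log n)<2n.$$
From $\Omega_{2n}$ we can therefore compute an upper bound on $t_n$, and so the final guess of $f$ on $x_n$. This is a guess for bit $2n+2$ of $\Omega$.

Consequently $\Omega_{2n}$ can be reconstructed from left to right, given a fixed initial segment, its $n$ odd-numbered bits, and the set of positions in $x_n$ where $f$ errs. For some $\epsilon>0$ and infinitely many $n$, that set has at most $(1-\epsilon)n/2$ elements. It can then be specified with $(1-\epsilon')n$ bits, for a fixed $\epsilon'>0$. This contradicts $K(\Omega_{2n})\ge2n-O(1)$. $\Box$

Part (b) shows that the constants 2 and 4 are optimal. It also shows that Theorem 5.1 fails for arbitrary approximable measures, since the point mass on this sequence is approximable.

Part (a) reaches sequences quite unlike $\Omega$. Figueira et al. [6] construct a low Martin-Löf random sequence with $o(2^n)$ revisions. EOMs compress it or its complement at a linear rate, although neither computes the halting problem.

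### 6.3 Relation to Previous Work

EOMs, their universal prior, and the compression of $\Omega$ come from Schmidhuber [15, 16]. He also noted that each cumulatively enumerable measure is a difference of two enumerable functions, which suggested Definition 2.2. Theorem 5.1 is a partial converse to that observation. Poland [13] later proved a sharper coding theorem for a modified EOM complexity. Hutter [10] classified dominance among classes of priors, and showed that no approximable semimeasure dominates all approximable measures.

The closest work on the two orientations is that of Ferbus-Zanda and Grigorieff [5]. For suitable orders they show that the complexities of approximation from below and from above are incomparable, and that both lie between ordinary complexity and complexity relative to the halting problem. They also prove inequality (1), in a version for plain complexity. These results bound and separate the complexities. To our knowledge, no earlier work identifies the strings on which a saving occurs. Simplicity relative to the halting problem does not suffice, by Theorem 6.2(b).

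Figueira et al. [6] studied how few revisions a Martin-Löf random sequence can have, at scales around $2^n$. Theorem 6.2 shows that for E-noise the critical base is 4.

Di Stefano et al. [3] studied online partition into monotone subsequences, and proved a logarithmic lower bound on its competitive ratio. Section 3 needs absolute bounds over a finite alphabet, and for whole distributions at once. We know of no earlier versions of RECYCLE or TILT.

Several other ingredients are borrowed. The passage between betting and guessing in Section 4 is familiar from effective dimension, for instance from Fortnow and Lutz [7]; we add the control of mind changes. The sets $A$ in Theorem 5.1 go back to Gács, Tromp and Vitányi [8]. Iterating a small game to obtain a linear complexity gap, as in Theorem 5.2, has a precedent in Bauwens's work on online complexity [1].

## 7 Concluding Remarks

The definition of an EOM depends on the convention that 0 precedes 1. Once both conventions are admitted, the patterns of linear size that EOMs detect have descriptions free of any order. One is in terms of bounded differences of enumerable functions. Another, for infinite sequences tested against fair coin tosses, is in terms of mind changes.

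Our results determine when a linear saving exists, but they do not determine its size. The proof of Theorem 5.1 gives a $\delta$ that is exponentially small in a power of $1/\epsilon$, while Theorem 5.2 only forces $\delta=O(\epsilon/\log(1/\epsilon))$. Closing this gap remains open, as does a comparable description of what a single orientation compresses.
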